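# Replicas and the Step Size of the Central Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For random regular factor graphs with hard constraints, the constant factor of the expected partition function contains an arithmetic term, the step size of Mori and Tanaka. We ask whether this term factorizes over replicas. Assume that a dominant type uses every symbol and that the second moment has twice the exponent of the first. We prove factorization for any number of replicas if the variable degree is at least three, or if it is two and the dominant type of two replicas is unique. Consequently, when that type is unique, fully supported and nondegenerate, short cycles determine the limit law of the partition function, whatever the constraints. On the binary alphabet, under the two initial assumptions, factorization fails exactly when the variable degree is two and the constraint is a coset of a self-dual code. If the code has minimum distance at least four, we find the limit law of the number of solutions. Its moments count real stabilizer states.

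## I. Introduction

Many counting problems in coding theory and statistical physics concern a partition function

$$Z=\sum_{\sigma\in\mathcal X^N}\prod_a f(\sigma_{\partial a})$$

on a random factor graph with variable degree $l$ and factor degree $r$. The method of types gives the exponent $F$ of $\mathbb E[Z]$. Under a nondegeneracy assumption, Mori and Tanaka [1] refined this to a formula that can be written as

$$\mathbb E[Z]\sim\kappa\,\Delta^{-1/2}e^{NF},\qquad \kappa=l^{|\mathcal X|-1}/s .$$

The determinant $\Delta$ describes Gaussian fluctuations of the type. The integer $s$ is the step size of a Riemann sum. It depends on where $f$ vanishes, and [1] evaluates it for prime $l$ and for binary alphabets.

The power $Z^n$ is a partition function of the same kind on the alphabet $\mathcal X^n$, so it has its own exponent $F_n$ and its own factor $\kappa_n$. The question of this paper is whether

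$$\kappa_n=\kappa^n. \tag{1}$$

The answer matters for $Z$ itself. Short cycles account for the determinants in $\mathbb E[Z^2]/\mathbb E[Z]^2$, but they contribute nothing that could match $\kappa_2/\kappa^2$. The identity is not automatic: proper 2-colorings have $\kappa_n=l^{2^{n-1}}$.

Suppose that a dominant type uses every symbol and that $F_2=2F$. We show that these analytic conditions force (1) for all $n$, provided that $l\ge3$ or that the dominant type of two replicas is unique (Theorem 6). This gives the limit law of $Z$ whenever $F_2=2F$ and two replicas satisfy the assumption of [1] (Theorem 7). For $l=2$, $r\ge3$ and symmetric $f$, the assumption on one replica already suffices (Theorem 8). On the binary alphabet, the remaining exceptions to (1) are exactly the cosets of self-dual codes (Theorem 9). For minimum distance at least four, we determine their limit law (Theorem 10).

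Limit laws governed by short cycles come from small subgraph conditioning [2], [3]. On regular ensembles with hard constraints, the constant in the second moment has been computed model by model. Examples are exact cover [4], occupation problems [5] and, recently, $k$-factors [6]. See [7] for the lattices that arise in such computations. The closest general theorem that we know is that of Coja-Oghlan, Kapetanopoulos and Müller [8]. It assumes symmetry and convexity conditions and reaches the condensation threshold, but it concerns Poisson degrees, where the congruences behind $s$ do not arise. Our results stay within the regime $F_2=2F$ and need no such conditions on the constraint.

## II. Notation and useful lemmas

Entropy and mutual information are denoted by $\mathcal H$ and $\mathcal I$. We write $\mathbb Z_l=\mathbb Z/l\mathbb Z$, $(x)_m$ for the falling factorial, and $[G:K]$ for the index of a subgroup. Norms are Euclidean.

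**Lemma 1** (Small subgraph conditioning [3, Theorem 1 and the lemma following it]). *Let $\lambda_\tau>0$ and $w_\tau\ge0$ be indexed by a countable set, and let $\xi_\tau$ be independent Poisson variables with means $\lambda_\tau$. For each $N$, let $Z\ge0$ have positive mean, and let $\Xi_\tau$ be nonnegative integer variables on the same space. Assume that*

1. *every finite family of the $\Xi_\tau$ converges in law to the corresponding $\xi_\tau$;*
2. *$\mathbb E[Z\prod_\tau(\Xi_\tau)_{m_\tau}]/\mathbb E[Z]\to\prod_\tau(\lambda_\tau w_\tau)^{m_\tau}$ for every finitely supported $(m_\tau)$;*
3. *$\mathbb E[Z^2]/\mathbb E[Z]^2\to\exp\sum_\tau\lambda_\tau(w_\tau-1)^2<\infty$.*

*Then $Z/\mathbb E[Z]$ converges in law, jointly with the $\Xi_\tau$, to*

$$W=\prod_\tau w_\tau^{\xi_\tau}e^{-\lambda_\tau(w_\tau-1)}. \tag{2}$$

The next lemma turns entropy bounds into a bound on the size of a group code. Its proof uses a filtration of Harder–Narasimhan type, in the spirit of the reduction of discrete Brascamp–Lieb inequalities to subgroups [9].

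**Lemma 2** (Entropy and code size). *Let $G\neq0$ be a finite abelian group and $D$ a subgroup of $G^r$. Let $\mathbf Y$ take values in one coset of $D$ and have identically distributed coordinates. If*

$$\mathcal H(\mathbf Y\bmod K^r)>\tfrac r2\,\mathcal H(Y_1\bmod K)>0$$

*for every proper subgroup $K$ of $G$, then $|D|>|G|^{r/2}$.*

*Proof.* Put $h(K)=\mathcal H(Y_1\bmod K)$. Construct $G=K_0\supsetneq\dots\supsetneq K_m=0$ by letting $K_j$ attain

$$t_j=\min_{K\subsetneq K_{j-1}}\frac{h(K)-h(K_{j-1})}{\log[K_{j-1}:K]}.$$

Then $t_1>0$. Also $t_j\le t_{j+1}$, because the ratio above at $K=K_{j+1}$ is a weighted mean of $t_j$ and $t_{j+1}$. Minimality gives

$$h(K_j)-h(K)\le t_j\log[K:K_j]\qquad\text{for }K_j\subseteq K\subseteq K_{j-1}.$$

For $0\le i\le r$, let $Q_{j,i}=K_j^i\times K_{j-1}^{r-i}$ and $D_{j,i}=D\cap Q_{j,i}$. For $i\ge1$, let $K_{j,i}$ be the sum of $K_j$ and the $i$th coordinate projection of $D_{j,i-1}$. Then $[K_{j,i}:K_j]=[D_{j,i-1}:D_{j,i}]$.

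Any two values of $\mathbf Y$ differ by an element of $D$, so $\mathbf Y\bmod Q_{j,i-1}$ determines $Y_i\bmod K_{j,i}$. Hence

$$\mathcal H(\mathbf Y\bmod Q_{j,i})-\mathcal H(\mathbf Y\bmod Q_{j,i-1})\le h(K_j)-h(K_{j,i})\le t_j\log[D_{j,i-1}:D_{j,i}].$$

Set $a_j=\log[D_{j,0}:D_{j,r}]-\frac r2\log[K_{j-1}:K_j]$. Summing over $i$ and over $j\le k$ gives

$$\sigma_k:=\sum_{j\le k}t_ja_j\ \ge\ \mathcal H(\mathbf Y\bmod K_k^r)-\tfrac r2h(K_k)>0.$$

Summation by parts now yields

$$\log|D|-\tfrac r2\log|G|=\sum_ja_j=\frac{\sigma_m}{t_m}+\sum_{k<m}\sigma_k\Big(\frac1{t_k}-\frac1{t_{k+1}}\Big)>0.\qquad\blacksquare$$

The following argument is uncrossing on a Galois cover, as in Friedman's treatment of the maximum excess [10]. It is also related to the exactness of linear programming for submodular functions on lattices [11].

**Lemma 3** (Symmetrization). *Let $\Psi$ be a real function of $r$ subgroups of a finite abelian group $A$, submodular for coordinatewise sum and intersection. Assume that*

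$$\Psi(A,\dots,A)=0<\Psi(K,\dots,K)\qquad\text{for all }K\ne A.$$

*Let $K_1,\dots,K_r$ be identically distributed random subgroups whose joint probabilities are rational. Then $\mathbb E[\Psi(K_1,\dots,K_r)]>0$ unless $K_1=A$ almost surely.*

*Proof.* Realize the $K_i$ on a finite set $\Omega$ with the uniform measure. Then $K_i=K_1\circ\alpha_i$ for some $\alpha_i$ in the symmetric group $\mathfrak S$ of $\Omega$. For a family of subgroups $L=(L_\gamma)_{\gamma\in\mathfrak S}$, put

$$\hat\Psi(L)=\frac1{|\mathfrak S|}\sum_\gamma\Psi(L_{\alpha_1\gamma},\dots,L_{\alpha_r\gamma}).$$

This function is submodular, so its minimizers are closed under intersection and there is a smallest one. The function is invariant under right translation of the index $\gamma$. The smallest minimizer is therefore a constant family, and by assumption it is identically $A$.

No family is larger, so this minimizer is the only one, and the minimum is $0$. Apply this to $L_\gamma=K_1(\gamma\omega)$ for a fixed $\omega\in\Omega$. For this family, $\hat\Psi(L)=\mathbb E[\Psi(K_1,\dots,K_r)]$. ∎

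Finally, let

$$p_k=\prod_{j\ge1}(1+2^{-j})^{-1}\prod_{j=1}^k(2^j-1)^{-1},\qquad k\ge0.$$

This is the limiting corank law of a uniform symmetric matrix over $\mathbb F_2$. Euler's identity gives

$$\sum_kp_kz^k=\prod_{j\ge1}\frac{1+z2^{-j}}{1+2^{-j}}. \tag{3}$$

The last lemma is a known type of moment criterion (see [12]). We include a short proof.

**Lemma 4** (Moments). *If $p^{(N)}_k\ge0$ and $\sum_{k\ge0}p_k^{(N)}2^{nk}\to\prod_{j=0}^{n-1}(1+2^j)$ for every integer $n\ge0$, then $p_k^{(N)}\to p_k$ for every $k$.*

*Proof.* By (3), $p$ has the limiting moments. So does every subsequential limit $p'$, since all higher moments are bounded. The entire function $\sum_k(p_k-p'_k)z^k$ vanishes at $1,2,4,\dots$ and is $O(2^{n(n-1)/2})$ on $|z|=2^n$. If it were nonzero, Jensen's formula would bound its maximum on that circle below by a constant times $2^{n(n+1)/2}$. Hence $p'=p$. ∎

## III. Replicated regular factor graph ensembles

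### A. Asymptotic analysis

Fix $l,r\ge2$, an alphabet $\mathcal X$ of size $q$, and $f:\mathcal X^r\to[0,\infty)$ with nonempty support $\mathcal S$. There are $N$ variable nodes with $l$ sockets each and $M=lN/r$ factor nodes with $r$ ordered sockets each. A uniform bijection joins the two sets of sockets.

For a probability measure $\mu$ on $\mathcal S$, let $\mu_i$ and $\mu_{ij}$ be its marginals, and let $\bar\mu=\frac1r\sum_i\mu_i$. Put

$$\Phi(\mu)=\frac lr\mathcal H(\mu)-(l-1)\mathcal H(\bar\mu)+\frac lr\sum_{\mathbf x}\mu(\mathbf x)\log f(\mathbf x),\qquad F=\max\Phi.$$

A maximizer $\mu$ is *full* if $\nu:=\bar\mu$ is positive on $\mathcal X$. A full maximizer is positive on $\mathcal S$, because entropy has infinite slope at zero mass. Stationarity then gives

$$\mu(\mathbf x)\propto f(\mathbf x)\prod_i\nu(x_i)^{(l-1)/l}. \tag{4}$$

For a full maximizer, define

$$P_{ij}(x,x')=\frac{\mu_{ij}(x,x')}{\nu(x)},\qquad T=\frac{l-1}r\sum_{i\ne j}P_{ij}.$$

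The operator $T$ is self-adjoint on $L^2(\nu)$ and has the constants as eigenvectors. We always restrict it to the space $L_0$ of functions of mean zero.

Call $f$ *nondegenerate* if $\Phi$ has a unique maximizer, this maximizer is full, and $\det(I-T)\ne0$. This is the assumption of [1, Theorem 5], whose determinant equals $l^{1-q}\det(I-T)$.

A function $\chi:\mathcal X\to\mathbb Z_l$ is *conserved* if $\sum_i\chi(x_i)$ takes a single value on $\mathcal S$. Let $\Lambda$ be the group of conserved functions modulo constants, and let $\kappa=|\Lambda|$. Call $N$ *admissible* if $r\mid lN$ and $M\sum_i\chi(x_i)=0$ for all conserved $\chi$ and all $\mathbf x\in\mathcal S$. All multiples of $r$ are admissible.

**Theorem 5** (Central approximation with explicit step size). *Let $f$ be nondegenerate. Then all eigenvalues of $T$ are less than $1$, and the step size is $s=l^{q-1}/\kappa$. If $N$ is not admissible, then $Z=0$. Along admissible $N$,*

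$$\mathbb E[Z]\sim\kappa\det(I-T)^{-1/2}e^{NF}.$$

This is the theorem of [1], completed by a routine duality computation. We prove it because the derivation is omitted there.

The power $Z^n$ is the partition function of $f_n(\mathbf x^{(1)},\dots,\mathbf x^{(n)})=\prod_af(\mathbf x^{(a)})$, regarded as a function on $(\mathcal X^n)^r$. Its objects are denoted by $\Phi_n$, $F_n$, $T_n$, $\Lambda_n$ and $\kappa_n$. The sums $\sum_a\chi_a(x^{(a)})$ with $\chi_a\in\Lambda$ form a subgroup of $\Lambda_n$ of order $\kappa^n$. So (1) says that there is no other conserved function.

**Theorem 6** (Factorization over replicas). *Assume that $\Phi$ has a full maximizer and that $F_2=2F$. Assume also that $l\ge3$, or that $l=2$ and $\Phi_2$ has a unique maximizer. Then $\kappa_n=\kappa^n$ for every $n$.*

Only two replicas appear in the hypothesis, and $F_n$ may exceed $nF$ for larger $n$. The condition $F_2=2F$ cannot be dropped. For $\mathcal S=\{01,10\}$, a function on $\{0,1\}^n$ is conserved when its values at complementary points have a constant sum, so $\kappa_n=l^{2^{n-1}}$. Section V shows that the extra condition for $l=2$ is needed as well.

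The idea of the proof is that a conserved function coupling two replicas makes two quotients of one group code orthogonal. One of them then has rate at most $1/2$, whereas the hypotheses force rate greater than $1/2$.

### B. Proof of Theorem 5

Let $t(\mathbf x)\in\mathbb Z^{\mathcal X}$ count the symbols of $\mathbf x$. Counting by types, as in [1], gives

$$\mathbb E[Z]=\sum_u\binom Nv\binom Mu\binom{lN}{lv}^{-1}\prod_{\mathbf x}f(\mathbf x)^{u(\mathbf x)}.$$

Here $u$ ranges over the types of length $M$ on $\mathcal S$ for which $v=\frac1l\sum_{\mathbf x} u(\mathbf x)t(\mathbf x)$ is integral. Let

$$A=\Big\{a\in\mathbb Z_l^{\mathcal X}:\sum_xa(x)=0\Big\}.$$

The dual group of $A$ consists of the functions $\mathcal X\to\mathbb Z_l$ modulo constants.

The map $\theta(\epsilon)=\sum_{\mathbf x}\epsilon(\mathbf x)t(\mathbf x)\bmod l$ sends integer vectors of sum zero on $\mathcal S$ into $A$. The annihilator of its image is $\Lambda$, so its kernel has index $s=l^{q-1}/\kappa$.

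Fix $\mathbf x_0\in\mathcal S$ and write $u=M\delta_{\mathbf x_0}+\epsilon$. Integrality of $v$ means that $\theta(\epsilon)=-Mt(\mathbf x_0)$ in $A$. By duality this equation is solvable exactly for admissible $N$. Its solutions then form one coset of $\ker\theta$.

Every summand is at most $e^{N\Phi(u/M)+O(\log N)}$. As $u/M\to\mu$, Stirling's formula shows that the summand is asymptotic to

$$l^{(q-1)/2}(2\pi M)^{-(|\mathcal S|-1)/2}\prod_{\mathbf x}\mu(\mathbf x)^{-1/2}\;e^{N\Phi(u/M)}.$$

The quadratic term of $N\Phi(\mu+\epsilon)$ is $-\frac M2(Q_1-Q_2)$, where

$$Q_1=\sum_{\mathbf x}\frac{\epsilon(\mathbf x)^2}{\mu(\mathbf x)},\qquad Q_2=\frac{r(l-1)}l\sum_x\frac{\bar\epsilon(x)^2}{\nu(x)}.$$

With respect to $Q_1$, the adjoint of $\epsilon\mapsto\bar\epsilon/\nu\in L_0$ is $h\mapsto\mu(\mathbf x)\frac1r\sum_ih(x_i)$. Composing the two maps on $L_0$ gives $\frac1r(I+\frac1{l-1}T)$. The nonzero eigenvalues of $Q_2$ relative to $Q_1$ are therefore those of $I-\frac1l(I-T)$.

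Maximality and nondegeneracy now imply that $I-T$ and $Q_1-Q_2$ are positive definite. The ratio of the determinants of $Q_1-Q_2$ and $Q_1$ is $l^{1-q}\det(I-T)$. Laplace summation over a coset of index $s$ [7, Theorem 2.3] gives $\mathbb E[Z]\sim l^{q-1}s^{-1}\det(I-T)^{-1/2}e^{NF}$. ∎

### C. Proof of Theorem 6

*Step 1: an entropy inequality.* Let $\mu$ be a full maximizer, and let $\mathbf X$ have law $\mu$. For every coupling $\eta$ of $\mu$ with itself,

$$\Phi_2(\eta)=2F+(l-1)\mathcal I(\bar\eta)-\frac lr\mathcal I(\eta), \tag{5}$$

where $\mathcal I$ is the mutual information between the two replicas.

Take $\eta=\mu\otimes\mu$. Since $F_2=2F$, this measure maximizes $\Phi_2$, and $\mathcal I(\bar\eta)=0$. Hence $\frac1r\sum_i\mu_i(x)^2=\nu(x)^2$ for every $x$, which forces

$$\mu_i=\nu\qquad\text{for all }i. \tag{6}$$

Next let $\phi$ be a nonconstant function on $\mathcal X$, applied to words coordinatewise. Let $\eta$ be the law of two copies of $\mathbf X$ that share the value of $\phi(\mathbf X)$ and are independent given this value. Then $\mathcal I(\eta)=\mathcal H(\phi(\mathbf X))$. Under $\bar\eta$ the two symbols have the same image under $\phi$, so $\mathcal I(\bar\eta)\ge\mathcal H(\phi(X_1))>0$. By (5),

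$$\mathcal H(\phi(\mathbf X))\ge\frac{r(l-1)}l\,\mathcal H(\phi(X_1)). \tag{7}$$

If $\Phi_2$ has a unique maximizer, then (7) is strict, because $\eta\neq\mu\otimes\mu$. In both cases of the theorem,

$$\mathcal H(\phi(\mathbf X))>\tfrac r2\,\mathcal H(\phi(X_1))>0. \tag{8}$$

*Step 2: a group code.* Fix $o\in\mathcal X$ and put $e(x)=\delta_x-\delta_o\in A$. Let $C\subseteq A^r$ be generated by the differences $e(\mathbf x)-e(\mathbf x')$ with $\mathbf x,\mathbf x'\in\mathcal S$. For subgroups $K_i$ of $A$, define

$$\Psi(K_1,\dots,K_r)=\log\Big[C:C\cap\prod_iK_i\Big]-\frac12\sum_i\log[A:K_i].$$

For subgroups $Q,Q'$ we have $|Q+Q'|\,|Q\cap Q'|=|Q|\,|Q'|$ and $(C\cap Q)+(C\cap Q')\subseteq C\cap(Q+Q')$. So $\Psi$ is submodular.

The elements $e(x)$ generate $A$, and $e(o)=0$. Thus $x\mapsto e(x)\bmod K$ is nonconstant for every proper subgroup $K$. By (6) and (8), Lemma 2 applies to $G=A/K$, to $\mathbf Y=e(\mathbf X)\bmod K^r$, and to the image $D$ of $C$. It gives $\Psi(K,\dots,K)>0$. Hence $\Psi$ satisfies the assumptions of Lemma 3.

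*Step 3: orthogonality.* Let $\chi$ be conserved for $f_n$, where $n\ge2$. Single out any two replicas, and write $\chi(x,y,z)$ with $z\in\mathcal X^{n-2}$. Define a bilinear form on $A$ by

$$B_z(a,b)=\sum_{x,y}a(x)b(y)\chi(x,y,z).$$

Fix a word of $\mathcal S$ in each remaining replica, and let $z_i$ collect their $i$th symbols. Take differences of the constant $\sum_i\chi(x_i,y_i,z_i)$ in $\mathbf x\in\mathcal S$ and in $\mathbf y\in\mathcal S$. By bilinearity,

$$\sum_iB_{z_i}(a_i,b_i)=0\qquad\text{for all }\mathbf a,\mathbf b\in C.$$

Let $K_z$ and $K'_z$ be the left and right kernels of $B_z$. The form puts $A/K_z$ and $A/K'_z$ in duality. The images of $C$ in $\prod_iA/K_{z_i}$ and $\prod_iA/K'_{z_i}$ annihilate each other, so the product of their orders is at most $\prod_i[A:K_{z_i}]$. Equivalently,

$$\Psi(K_{z_1},\dots,K_{z_r})+\Psi(K'_{z_1},\dots,K'_{z_r})\le0. \tag{9}$$

*Step 4: averaging.* Equality of the $r$ marginals is a system of rational linear equations. By (6) it has the positive solution $\mu$, so it has a positive rational solution $\tilde\mu$ of total mass one on $\mathcal S$.

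Draw the $n-2$ fixed words independently from $\tilde\mu$. The $z_i$ are then identically distributed, with full support on $\mathcal X^{n-2}$. Taking expectations in (9) and applying Lemma 3 to both terms shows that $K_z=A$ for every $z$.

Thus all mixed second differences of $\chi$ vanish, for every pair of replicas. It follows that $\chi=\sum_a\chi_a(x^{(a)})$. Varying one replica at a time shows that each $\chi_a$ is conserved. ∎

## IV. Quenched partition function

### A. Asymptotic analysis

Traverse a cycle of the factor graph that contains $k$ factor nodes, entering the $t$th through socket $i_t$ and leaving through socket $j_t\ne i_t$. This produces a sequence $((i_1,j_1),\dots,(i_k,j_k))$. The *class* $\tau$ of the cycle is the set of sequences obtained from all starting points and both directions. When (6) holds, put

$$\lambda_\tau=\frac{|\tau|}{2k}\Big(\frac{l-1}r\Big)^k,\qquad w_\tau=\operatorname{tr}(P_{i_1j_1}\cdots P_{i_kj_k}).$$

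The trace is taken on all of $L^2(\nu)$. It depends only on $\tau$, because $P_{ji}$ is the adjoint of $P_{ij}$. Order the classes by increasing $k$.

**Theorem 7** (Limit law with arbitrary hard constraints). *Assume that $f_2$ is nondegenerate and that $F_2=2F$. Then $f$ is nondegenerate and (6) holds. Along admissible $N$,*

$$Ze^{-NF}\ \longrightarrow\ \kappa\det(I-T)^{-1/2}\,W$$

*in law, jointly with the numbers of cycles in each class, where $W$ is given by (2).*

In this ensemble, once the two-replica maximization has been solved and its solution is nondegenerate, the variance condition of small subgraph conditioning is therefore automatic. No lattice has to be computed for the second moment.

### B. On symmetric factors

For $l=2$, the variables are the edges of a random $r$-regular multigraph on $M$ vertices, drawn from the pairing model. If $f$ is symmetric, the two-replica maximization can also be dispensed with. By (4), all the $P_{ij}$ are then equal to one matrix $P$.

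**Theorem 8** (One replica suffices). *Let $l=2$ and $r\ge3$. Let $f$ be nondegenerate and invariant under permutations of its arguments. Then, for every $n$, $f_n$ is nondegenerate and $F_n=nF$. Along admissible $N$, $Z/\mathbb E[Z]$ converges in law and in all moments to (2), indexed by $k\ge1$, with*

$$\lambda_k=\frac{(r-1)^k}{2k},\qquad w_k=\operatorname{tr}P^k .$$

For example, let $k_1+\dots+k_q=r\ge3$ with all $k_x\ge1$. Let $f$ be the indicator that each symbol $x$ occurs exactly $k_x$ times. Then $Z$ counts ordered decompositions of the graph into regular spanning subgraphs of degrees $k_1,\dots,k_q$.

Here $\bar\mu(x)=k_x/r$ for every $\mu$, so the uniform measure is the only maximizer. Since $\sum_ih(x_i)=0$ on $\mathcal S$ for $h\in L_0$, we have $P=-\frac1{r-1}I$ on $L_0$. Theorem 8 applies whenever all the $Mk_x$ are even, with

$$w_k=1+(q-1)(1-r)^{-k}.$$

After the usual conditioning on simplicity, the case $q=2$ is the limit law of Adler and Haber [6]. The case $q=r$ gives the limit law of the number of 1-factorizations in every degree $r\ge3$. Its cubic case goes back to [3] and [13].

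### C. Proof of Theorem 7

By (5), every maximizer $\mu$ of $\Phi$ gives a maximizer $\mu\otimes\mu$ of $\Phi_2$. So $\mu$ is unique and full, and (6) holds. Each $P_{ij}$ is then stochastic and preserves $L_0$.

The functions of mean zero on $\mathcal X^2$ split as $(L_0\otimes1)\oplus(1\otimes L_0)\oplus(L_0\otimes L_0)$. Accordingly,

$$T_2=T\oplus T\oplus R,\qquad R=\frac{l-1}r\sum_{i\ne j}(P_{ij}\otimes P_{ij})\big|_{L_0\otimes L_0}.$$

Hence $f$ is nondegenerate. A large admissible $N$ has $\mathbb E[Z^2]>0$, so it is admissible for $f_2$ as well. Theorems 5 and 6 give

$$\frac{\mathbb E[Z^2]}{\mathbb E[Z]^2}\to\frac{\kappa_2}{\kappa^2}\det(I-R)^{-1/2}=\det(I-R)^{-1/2}.$$

The trace defining $w_\tau$, restricted to $L_0$, equals $w_\tau-1$. Therefore

$$\sum_{\tau\text{ of length }k}\lambda_\tau(w_\tau-1)^2=\frac{\operatorname{tr}R^k}{2k}.$$

The operator $R$ is self-adjoint, and its eigenvalues are less than $1$ by Theorem 5. An eigenvalue at most $-1$ would make the right side negative for large odd $k$, which is impossible. So the series over $k$ converges to $-\frac12\log\det(I-R)$. This proves condition 3 of Lemma 1.

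For condition 2, sample a graph together with an assignment, with probability proportional to the weight of the assignment. The marginal law of the graph is the original law biased by $Z$. By uniqueness of the maximizer, the types $(v/N,u/M)$ lie in any fixed neighborhood of $(\nu,\mu)$, except with exponentially small probability. That exception is negligible, because cycle counts are polynomially bounded.

Condition on the symbols of the variable nodes and on the words seen by the factor nodes. The graph is then uniform among the bijections that join sockets with equal symbols. Consider rooted, directed cycles with a given socket sequence and with symbols $x_1,\dots,x_k$, where $x_{k+1}=x_1$. Their expected number tends to

$$\prod_{t=1}^k\frac{N\nu(x_t)\,l(l-1)\cdot M\mu_{i_tj_t}(x_t,x_{t+1})}{(lN\nu(x_t))^2}=\Big(\frac{l-1}r\Big)^k\prod_{t=1}^kP_{i_tj_t}(x_t,x_{t+1}).$$

Summing over the symbols and the sequences in $\tau$, and dividing by $2k$, gives $\lambda_\tau w_\tau$.

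The same count factorizes over any fixed collection of disjoint cycles. A union of distinct cycles that are not all disjoint has more edges than nodes, so it contributes $O(1/N)$. This proves condition 2. The same calculation for a one-letter alphabet gives the unbiased factorial moments, and hence condition 1. Lemma 1 and Theorem 5 finish the proof. ∎

### D. Proof of Theorem 8

The proof combines the averaging argument behind Banach's theorem on symmetric forms [14] with multiplicativity of a norm. Matrix norms were used to control second moments of spin systems in [15].

For $l=2$ and any $f$, write

$$f[g_1,\dots,g_r]=\sum_{\mathbf x}f(\mathbf x)\prod_ig_i(x_i),\qquad\Pi(g)=f[g,\dots,g],$$

and let $\Pi_n$ be the polynomial belonging to $f_n$. For a nonnegative unit vector $g$, consider

$$\mathcal H(\mu)+\sum_{\mathbf x}\mu(\mathbf x)\log\Big(f(\mathbf x)\prod_ig(x_i)\Big).$$

Its maximum over $g$ is $\frac r2\Phi(\mu)$, attained only at $g=\sqrt{\bar\mu}$. Its maximum over $\mu$ is $\log\Pi(g)$, attained only at $\mu\propto f\prod_i g(x_i)$. Thus

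$$\max_{g\ge0,\ \|g\|=1}\Pi(g)=e^{rF/2}, \tag{10}$$

and the maximizers of $\Pi$ and $\Phi$ correspond bijectively.

Now let $f$ be as in the theorem. The eigenvalues of $P$ on $L_0$ lie in $[-\frac1{r-1},\frac1{r-1})$. The upper bound follows from Theorem 5, since $T=(r-1)P$. The lower bound follows from $\mathbb E[(\sum_ih(X_i))^2]\ge0$.

Let $m$ be the maximum of $f[g_1,\dots,g_r]$ over nonnegative unit vectors. Since $f\ge0$, it is also the maximum absolute value over all unit vectors. We claim that $(\sqrt\nu,\dots,\sqrt\nu)$ is the only nonnegative maximizing tuple.

At a maximizing tuple, freeing the arguments $i$ and $j$ gives a symmetric matrix $B_{ij}$ of operator norm $m$. It satisfies $B_{ij}g_i=mg_j$ and $B_{ij}g_j=mg_i$. If $g_i\ne g_j$, then $-m$ is an eigenvalue of $B_{ij}$. In that case, replace both vectors by $(g_i+g_j)/\|g_i+g_j\|$. This preserves maximality and $B_{ij}$, and it strictly increases the sum of all entries of the tuple.

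The nonnegative maximizing tuples for which some $B_{ij}$ has eigenvalue $-m$ form a compact set. Suppose that it is nonempty. A member with the largest sum of entries has all $g_i$ equal, and by (10) they equal $\sqrt\nu$. There $B_{ij}$ is similar to $mP$, whose eigenvalues exceed $-m$ because $r\ge3$. This is a contradiction. So every maximizing tuple has equal members, and the claim follows from (10).

Let $G$ be a nonnegative unit vector on $\mathcal X\times\mathcal X^{n-1}$, and put $G'(y)=\|G(\cdot,y)\|$. By induction on $n$,

$$\Pi_n(G)=\sum_{\mathbf y}f_{n-1}(\mathbf y)\,f[G(\cdot,y_1),\dots,G(\cdot,y_r)]\le m\,\Pi_{n-1}(G')\le m^n.$$

Equality forces $G'=\sqrt\nu^{\,\otimes(n-1)}$. Every $y$ occurs in a word in the support of $f_{n-1}$, so the claim also forces every $G(\cdot,y)$ to be proportional to $\sqrt\nu$. Hence $\mu^{\otimes n}$ is the only maximizer of $\Phi_n$, and $F_n=nF$.

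Each eigenvalue of $T_n$ is $r-1$ times a product of one or more eigenvalues of $P$ on $L_0$. It is therefore less than $1$, and $f_n$ is nondegenerate. Theorem 7 gives convergence in law, after merging classes of equal length. By Theorem 5 all moments of $Z/\mathbb E[Z]$ are bounded, so they converge too. ∎

## V. Self-dual codes

### A. Asymptotic analysis

For the binary alphabet, the case left open by Theorem 6 can be settled completely.

**Theorem 9** (Binary exceptions). *Let $\mathcal X=\mathbb F_2$. Assume that $\Phi$ has a full maximizer and that $F_2=2F$. Then (1) fails for some $n$ if and only if $l=2$ and $\mathcal S$ is a coset of a self-dual linear code. If this happens and the code has minimum distance at least four, then $f$ is constant on $\mathcal S$.*

We do not classify the exceptions on larger alphabets.

When $l=2$ and $f$ is the indicator of a linear code, $Z$ is the number of codewords of a Tanner code on a random regular multigraph. The next theorem covers, for instance, the $[8,4,4]$ Hamming code and the $[24,12,8]$ Golay code. Put

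$$b_n=\prod_{j=1}^n(2^j+2),\qquad b_0=1 .$$

**Theorem 10** (Limit law for self-dual constraints). *Let $l=2$. Let $f$ be the indicator of $c+C$, where $C\subseteq\mathbb F_2^r$ is self-dual with minimum distance at least four. Then $\Phi$ has a full maximizer, and $F_n=0$ for all $n$. Let $N\to\infty$ through admissible values, which are those for which $M$ is an integer and $M|c|$ is even, $|c|$ being the Hamming weight. The following hold for all $n\ge1$ and $k\ge0$.*

1. *If $c\in C$, then $\kappa_n=2^{n(n+1)/2}$, and*
$$\mathbb E[Z^n]\to b_n,\qquad\Pr(Z=2^{k+1})\to p_k.$$
2. *If $c\notin C$, then $\kappa_n=2^{1+n(n-1)/2}$, and*
$$\mathbb E[Z^n]\to2b_{n-1},\qquad\Pr(Z=2^{k+1})\to2^{-k}p_k,\qquad\Pr(Z=0)\to\tfrac13.$$

The limits do not depend on the code. The numbers $b_n=4,24,240,4320,\dots$ count the real stabilizer states of $n$ qubits. They are also the kissing numbers of the Barnes–Wall lattices.

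In these models any two coordinates of a uniform word are independent, so every $w_\tau$ equals $1$ and the product (2) is constant. Nevertheless $Z$ fluctuates. In case 2, the proof also shows that $f$ is nondegenerate. Thus uniqueness for two replicas cannot be dropped from Theorem 7, nor symmetry from Theorem 8.

Related laws occur for intersections of random maximal isotropic subspaces [16] and for sandpile groups of random regular graphs [17]. In [17], too, the moments grow through bilinear relations between replicas. The link between self-dual codes, stabilizer states and Barnes–Wall lattices comes from the theory of the Clifford group [18], [19]. The proof below does not rely on that theory.

### B. Proof of Theorem 9

We first record a fact that is used twice. Let $\chi$ be a Boolean polynomial of degree $d\ge2$. Suppose that $\sum_i\chi(x_i^{(1)},\dots,x_i^{(n)})$ is constant as the words $\mathbf x^{(a)}$ range independently over given nonempty sets, and that the differences within each set span a code $C$.

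Choose a monomial of degree $d$ in $\chi$, and take a difference in each of its $d$ replicas. All other monomials disappear. By multilinearity,

$$\sum_iu_i^{(1)}\cdots u_i^{(d)}=0\qquad\text{for all }\mathbf u^{(1)},\dots,\mathbf u^{(d)}\in C. \tag{11}$$

Suppose that (1) fails. Theorem 6 gives $l=2$, and some conserved function has degree at least two. Let $C$ be spanned by the differences of words of $\mathcal S$. Taking $\mathbf u^{(2)}=\dots=\mathbf u^{(d)}$ in (11) shows that $C\subseteq C^\perp$.

The derivation of (6) and (7) used only a full maximizer and $F_2=2F$. Since $\mathbf X$ is determined by its bits on an information set of $C$,

$$\tfrac r2\,\mathcal H(\nu)\le\mathcal H(\mathbf X)\le\dim C\cdot\mathcal H(\nu)\le\tfrac r2\,\mathcal H(\nu).$$

So $C$ is self-dual, and the bits on an information set are independent with law $\nu$. Hence $\mathcal S$ is a whole coset of $C$.

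If the minimum distance is at least four, every other bit is a constant plus a sum of $w\ge3$ information bits. The bias $\beta=|\nu(0)-\nu(1)|<1$ then satisfies $\beta=\beta^w$, so $\beta=0$. Thus $\mu$ is uniform, and $f$ is constant on $\mathcal S$ by (4).

Conversely, let $l=2$ and let $\mathcal S$ be a coset of a self-dual code. Then $(x+y)(x+z)$ is conserved for three replicas, and it is not a sum of functions of single replicas. ∎

### C. Proof of Theorem 10

Replace $c$ by $0$ if $c\in C$. Let $V=\mathbb F_2^n$, with all-ones vector $\mathbf 1$. For a vector space $U$ over $\mathbb F_2$, let $C\otimes U$ be the set of words in $U^r$ that satisfy the parity checks of $C$. The support of $f_n$ is $c\mathbf 1+C\otimes V$, where $c\mathbf 1=(c_i\mathbf 1)_i$. Since $C$ is self-dual, $r$ is even and $C$ contains the all-ones word.

*Step 1: an integral over the sphere.* The graph is a uniform perfect matching of the $2N$ factor sockets. Let $\zeta$ be a standard Gaussian vector in $\mathbb R^V$. Wick's formula gives

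$$\mathbb E[Z^n]=\frac{\mathbb E[\Pi_n(\zeta)^M]}{(2N-1)!!}.$$

The polynomial $\Pi_n^M$ is homogeneous of degree $2N$. Integrating out the radius, with $D=2^n$, yields

$$\mathbb E[Z^n]=\frac{\Gamma(N+D/2)}{2\pi^{(D-1)/2}\,\Gamma(N+1/2)}\int_{\|g\|=1}\Pi_n(g)^M\,dg, \tag{12}$$

where $dg$ is surface measure. The prefactor is asymptotic to $\frac12(N/\pi)^{(D-1)/2}$.

*Step 2: the maxima.* Let $J$ be an information set of $C$. Its complement is one too, because $C=C^\perp$. For a real unit vector $g$, apply the Cauchy–Schwarz inequality to $\prod_{i\in J}g(x_i)$ and $\prod_{i\notin J}g(x_i)$ on the support of $f_n$. This gives $|\Pi_n(g)|\le1$.

Suppose that equality holds. The squares of the two products then define the same probability measure on the support. Under it, every coordinate has law $g^2$, and the coordinates in $J$ are independent.

A coordinate outside $J$ is a constant plus a sum of $w\ge3$ coordinates in $J$. The modulus $\beta$ of any Fourier coefficient of $g^2$ thus satisfies $\beta=\beta^w$, so it is $0$ or $1$. It follows that $g^2$ is uniform on an affine subspace $a+U$. Write

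$$g(a+u)=|U|^{-1/2}(-1)^{\chi(u)},\qquad u\in U,$$

with $\chi:U\to\mathbb F_2$.

We now decide which vectors of this form attain equality. Subtract the constant word $a$ from the support words that lie in $(a+U)^r$. If $c=0$, the resulting set is $C\otimes U$. If $c\notin C$, a parity check violated by $c$ shows that the set is empty unless $\mathbf 1\in U$, and in that case it is $c\mathbf 1+C\otimes U$.

When nonempty, the set has $|U|^{r/2}$ elements. So $|\Pi_n(g)|=1$ exactly when the set is nonempty and $\sum_i\chi(u_i)$ is constant on it.

In a basis of $U$, this set is a product of cosets of $C$. If $\deg\chi\ge3$, then (11) shows that $C=C^\perp$ is closed under coordinatewise multiplication. It then has a basis of $r/2$ words with disjoint supports, which is impossible for minimum distance at least four.

If $\deg\chi\le2$, self-duality gives $\sum_i\chi(u_i)=0$ on $C\otimes U$. There are two cases.

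- **The case $c=0$.** Every affine subspace and every $\chi$ of degree at most two give a maximum, with $\Pi_n(g)=1$. These vectors are the real stabilizer states. By the Gaussian binomial theorem, the number of pairs $\pm g$ is
$$\sum_k2^{n-k}\binom nk_2\,2^{k(k+1)/2}=2^n\prod_{j=0}^{n-1}(1+2^j)=b_n.$$

- **The case $c\notin C$.** Write $\chi(u+\mathbf 1)=\chi(u)+\ell(u)+\varepsilon$ with $\ell$ linear. For $\mathbf u\in C\otimes U$,
$$\sum_i\chi(u_i+c_i\mathbf 1)=\sum_ic_i\ell(u_i)+\varepsilon|c|.$$
Since $c\notin C^\perp$, this is constant exactly when $\ell=0$. Then $\Pi_n(g)=(-1)^{\varepsilon|c|}$. Fix a linear form on $V$ that equals $1$ at $\mathbf 1$. Subtracting $\varepsilon$ times this form from $\chi$ leaves a polynomial of degree at most two on $U/\langle\mathbf 1\rangle$. The maxima therefore correspond to a choice of $\varepsilon$ and a real stabilizer state on $V/\langle\mathbf 1\rangle$. There are $2b_{n-1}$ pairs $\pm g$.

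In both cases the constant unit vector is a maximum. By (10), $F_n=0$ and $\Phi$ has a full maximizer. The pairs $\pm g$ with $U=V$ correspond to the elements of $\Lambda_n$, which gives the stated values of $\kappa_n$. For $n=1$ the function $\chi(x)=x$ generates $\Lambda$, which gives the stated admissibility condition. Under that condition, $\Pi_n(g)^M=1$ at every maximum.

*Step 3: the Hessian.* Let $g$ be a maximum and let $h\perp g$. In the expansion of $\Pi_n(g+h)$, consider the terms with $h$ in one or two positions. A contributing word has all its other coordinates in $a+U$. After subtracting $a+c\mathbf 1$, it reduces to a word of weight at most two in $C\otimes(V/U)$, which must be zero. So all of its coordinates lie in $a+U$.

On such words, $\prod_ig(x_i)$ is constant. Under the uniform measure on them, any two coordinates are independent and uniform on $a+U$, because $C^\perp$ has no nonzero word of weight at most two. The function $h/g$ has mean $\langle g,h\rangle=0$ on $a+U$. Hence the linear and quadratic terms vanish, and

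$$\Pi_n\Big(\frac{g+h}{\|g+h\|}\Big)=\Pi_n(g)\Big(1-\frac r2\|h\|^2+O(\|h\|^3)\Big).$$

Since $rM/2=N$, each maximum contributes $(\pi/N)^{(D-1)/2}(1+o(1))$ to the integral in (12). The rest of the sphere contributes an exponentially small amount. So $\mathbb E[Z^n]$ tends to the number of pairs $\pm g$, as claimed.

*Step 4: the law.* The solutions form either the empty set or a coset of a linear code containing the all-ones word. Thus $Z$ is $0$ or $2^{k+1}$ for some $k\ge0$, and $Z>0$ when $c=0$.

If $c=0$, apply Lemma 4 to $p_k^{(N)}=\Pr(Z=2^{k+1})$. Its moments are $\mathbb E[(Z/2)^n]\to b_n/2^n$, as required.

If $c\notin C$, apply it to $p_k^{(N)}=2^k\Pr(Z=2^{k+1})$. Its moments are $\mathbb E[(Z/2)^{n+1}]\to b_n/2^n$ for $n\ge0$. Finally, dominated convergence and (3) at $z=1/2$ give

$$\Pr(Z>0)\to\sum_k2^{-k}p_k=\frac23.\qquad\blacksquare$$
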